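# Blind Generalized Memory Approximate Message Passing: A Sharp Threshold for Orthogonally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized vector approximate message passing (GVAMP) and generalized memory AMP (GMAMP) estimate $x$ from $y=Q(Ax)$, but they must be given the prior and the channel. We determine for which matrices this knowledge can be dropped.

We treat real orthogonally invariant $M\times N$ matrices with bounded norm and a limiting spectrum. The source and the channel are stationary and may have memory. We assume unit signal power, positive MMSE functions, and that some function of the channel output is correlated with the channel input, which excludes phase retrieval. Let $\Delta_N$ be the Frobenius distance from $AA^{\rm T}$ to the nearest multiple of the identity.

We construct a blind GMAMP that sees only $(A,y)$ and inverts no large matrix. If $\Delta_N\to\infty$, however slowly, then at every iteration its mean square error (MSE), up to a global sign, is at most the state evolution value of fully informed GVAMP. Here $N\to\infty$ first, and then the size of a fixed dictionary grows. The algorithm also estimates its own MSE consistently.

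The condition $\Delta_N\to\infty$ is necessary. Without it, for a Gaussian source, every estimator is nearly uncorrelated with $x$ along a subsequence on one of finitely many memoryless channels, each equivalent to additive Gaussian noise for an informed receiver. For sources with no white Gaussian component, a second initialization gives the same MSE guarantee without any condition on $\Delta_N$.

Part I presents the framework and the results. Part II contains the proofs.

### Notations

For $a,b\in\mathbb R^n$, put $\langle a,b\rangle=a^{\rm T}b/n$ and $|a|^2=\langle a,a\rangle$. Euclidean and operator norms are written $\|\cdot\|$. Limits in $N$ are in probability, "w.h.p." means with probability tending to one, and $a\approx b$ means $|a-b|\to0$. The symbol $G$ denotes a two-sided IID standard Gaussian process independent of everything else.

A function of sequences is *local* if it depends on finitely many coordinates. It acts on vectors by sliding: $f(a)_i=f((a_{i+j})_j)$, with cyclic indices. For a stationary process $S$, we write $a\Rightarrow S$ if the average entry of $f(a)$ tends to ${\rm E}f(S)$ for every bounded continuous local $f$.

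# Part I. Main text

## 1. Introduction

Approximate message passing (AMP) [1] solves linear inverse problems with IID matrices by matrix–vector products. Orthogonal and vector AMP [2–4] cover rotationally invariant matrices at the cost of a matrix inverse, which memory AMP [5] removes. The generalized linear model has gone through the same three stages: GAMP [6], GVAMP [7, 8], and the GMAMP of Tian, Liu and Chen [9]. Spectral initialization of GVAMP was recently analyzed in [10].

The optimal versions of these algorithms are built from the prior and the channel. GMAMP also needs the covariances of its own errors. In [9] these come from an offline simulation with known signals, and estimating them reliably is left open. A receiver facing an unknown source through an uncalibrated amplifier has none of this information.

Earlier remedies are partial. Finitely many identifiable parameters can be learned inside GAMP [11] or VAMP [12], and there is an EM scheme for GVAMP [13]. Priors have been learned nonparametrically in linear and spiked models [14, 15]. For Gaussian rows, Bellec [16] estimates the overlaps of M-estimators without knowing the link, and Sawaya, Uematsu and Imaizumi [17] estimate smooth monotone links. Score-based denoisers [18, 19] need training samples or a simulator.

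This paper asks when a receiver that knows neither the source nor the channel can do as well as GVAMP from one measurement vector. Under the assumptions of Section 2, the answer is governed by

$$\Delta_N=\|AA^{\rm T}-m_NI\|_{\rm F},\qquad m_N=\|A\|_{\rm F}^2/M. \tag{1}$$

Matching GVAMP on all admissible sources and channels is possible **if and only if $\Delta_N\to\infty$** (Theorems 2 and 3). Below this threshold it remains possible for sources with no white Gaussian component (Theorem 4).

The threshold is invisible to state evolution. A row-orthogonal matrix has $\Delta_N=0$. Doubling $k_N$ of its singular values, with $k_N\to\infty$ and $k_N=o(N)$, changes neither the limiting spectrum nor the GVAMP error. Yet it takes the worst-case blind error from that of guessing to that of GVAMP.

The method uses the orthogonality principle of [9] as a learning rule. Orthogonality lets each processor compute the overlap of a candidate output with the unknown truth from the overlaps of its inputs. Every processor can then be trained by least squares. Only the first overlaps must be found separately, and this is where $\Delta_N$ enters.

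Several ingredients have precedents:

- The optimal divergence-free denoiser is due to Ma and Ping [2]. Tachella, Davies and Jacques [20] showed that it can be learned without knowing the noise level.
- The first initialization adapts the moment estimators of signal strength in linear regression [21, 22].
- The second initialization follows Lindsay's idea [23] of removing Gaussian noise until positive definiteness fails.
- Theorem 1 is proved by the conditioning method of [3, 4].

| Algorithm | Matrices | Prior and channel | Large inverse |
|---|---|---|---|
| GAMP | IID | known | no |
| GVAMP | invariant | known | yes |
| GMAMP | invariant | known | no |
| Blind GMAMP | invariant, $\Delta_N\to\infty$ | unknown, subject to A2–A3 | no |

## 2. Preliminaries

### 2.1 Problem Model

A source $\Phi$ produces $x\in\mathbb R^N$, and

$$\Gamma:\ z=Ax,\qquad \Psi:\ y=Q(z,w)\in\mathbb R^M,$$

where $Q$ is measurable and $w$ is noise. An estimator is *blind* if it uses only $A$, $y$ and its own randomness.

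The scale and the sign of $x$ can be absorbed into $Q$. We therefore normalize the signal power to one and use the loss

$$L(\hat x)=\min\{|\hat x-x|^2,\ |\hat x+x|^2\}.$$

### 2.2 Assumptions

**A1.** $M/N\to\delta\in(0,\infty)$ and $A=U\Sigma V^{\rm T}$, with $U,V$ independent Haar orthogonal matrices. The rectangular diagonal matrix $\Sigma$ is deterministic and has bounded norm. The spectral laws of $AA^{\rm T}$ and $A^{\rm T}A$ converge to $\mu$ and $\nu$. With $\mu_k=\int\lambda^k d\mu$, we have $m:=\mu_1>0$.

Note that $\int P\,d\nu=\delta\int P\,d\mu$ whenever $P(0)=0$. An independent random $\Sigma$ is handled by conditioning.

**A2.** The pair $(x,w)$ is independent of $(U,V)$. There are stationary processes $X$ and $(Z,Y)$ such that $x\Rightarrow X$, $|x|^2\to{\rm E}X_0^2=1$ and $(z,y)\Rightarrow(Z,Y)$.

Necessarily $Z$ is IID $\mathcal N(0,m)$. A2 covers every stationary ergodic unit-power source together with every measurable channel $y_i=q(z_{i-l},\dots,z_{i+l},w_i)$ driven by independent IID noise (Part II, Section 1).

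Define

$$\mathsf m_X(\tau)={\rm mmse}(X_0\mid X+\sqrt\tau\,G),\qquad \mathsf m_Z(\kappa)={\rm mmse}(Z_0\mid Y,\ Z+\sqrt\theta\,G),$$

where $\tau\in(0,\infty]$, $\kappa\in(0,m]$ and $1/\theta=1/\kappa-1/m$. An infinite variance means that the Gaussian observation is absent.

**A3.** The functions $\mathsf m_X$ and $\mathsf m_Z$ are positive, and ${\rm E}[Z_0\mid Y]$ is not almost surely zero.

A3 holds, for example, for a nonconstant IID source observed through clipping, a nonconstant monotone quantizer or a logistic channel. For a zero-mean source, its last condition is what lets GVAMP leave the zero initialization.

### 2.3 Overview of GVAMP

Start from $\tau_1=\infty$ and $\kappa_1=m$, and set

$$\frac1{v_t^x}=\frac1{\mathsf m_X(\tau_t)}-\frac1{\tau_t},\qquad \frac1{v_t^z}=\frac1{\mathsf m_Z(\kappa_t)}-\frac1{\kappa_t},$$

$$\epsilon_t=\int\frac{\lambda\,d\mu}{\lambda+v_t^z/v_t^x},\qquad \tau_{t+1}=\Big(\frac1{\delta\epsilon_t}-1\Big)v_t^x,\qquad \kappa_{t+1}=\frac{\epsilon_t}{1-\epsilon_t}\,v_t^z. \tag{2}$$

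Our benchmark is $E_t=\mathsf m_X(\tau_t)$. For IID sources and memoryless channels, (2) is the state evolution of GVAMP with the true MMSE estimators [7–9]. With memory, the same recursion uses the MMSE functions of the processes.

## 3. Blind GMAMP Framework

### 3.1 Memory Iterative Process and Orthogonality

Fix an enumeration $f_1,f_2,\dots$ of the local functions $\cos(\omega\cdot r+\omega'\cdot y)$ and $\sin(\omega\cdot r+\omega'\cdot y)$, where $\omega,\omega'$ are finitely supported rational sequences. This is the *dictionary*. Its divergence-free version is

$$F_k(r,y)=f_k(r,y)-d_k\,r,$$

where $d_k$ is the average entry of $(\partial f_k/\partial r_0)(r,y)$.

**Definition 1.** An *orthogonal program* is a finite sequence of vectors of the following two kinds.

- Outputs of a memory linear estimator (MLE):
$$r=\sum_jP_j(A^{\rm T}A)A^{\rm T}s_j+\sum_jR_j(A^{\rm T}A)u_j,\qquad p=\sum_jT_j(AA^{\rm T})s_j+\sum_jH_j(AA^{\rm T})Au_j .$$
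Here $u_j,s_j$ are earlier NLE outputs and $P_j,R_j,T_j,H_j$ are polynomials of fixed degree. The sums may be empty.
- Outputs of a non-linear estimator (NLE): finite sums $u=\sum_kc_kF_k(r,0)$ and $s=\sum_kc_kF_k(p,y)$, where $r,p$ are earlier MLE outputs.

All coefficients may depend on the data but must converge to constants. In the limit, $\int R_j\,d\nu=\int T_j\,d\mu=0$.

**Theorem 1 (Orthogonality and asymptotic Gaussianity).** Under A1–A2, every orthogonal program has the following properties.

(a) All inner products of equal-length vectors among $x$, $z$ and the program converge to constants.

(b) Each MLE output has constants $a,\sigma$ such that $(x,r)\Rightarrow(X,aX+\sigma G)$, respectively $(z,y,p)\Rightarrow(Z,Y,aZ+\sigma G)$. This extends to continuous local test functions that are bounded in $y$ and grow at most quadratically in the other arguments.

(c) Let each of $u,u'$ be $x$ or an NLE output of type $u$. Let $e,e'$ have the form $s-\alpha z$ with $\alpha=\lim\langle s,z\rangle/m$. For every polynomial $P$,

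$$\langle u,P(A^{\rm T}A)u'\rangle-\langle u,u'\rangle\!\int\! P\,d\nu\to0,\qquad \langle e,P(AA^{\rm T})e'\rangle-\langle e,e'\rangle\!\int\! P\,d\mu\to0,$$

and $\langle e,P(AA^{\rm T})Au\rangle\to0$.

The proof is in Part II, Section 2.

### 3.2 Labels and Fitting

Each vector $v$ has a target $\zeta$, which is $x$ or $z$. It carries a computable number $[v]$, its *label*. The label is *consistent* if $[v]-\langle v,\zeta\rangle\to0$.

Fix an integer $K$. For labelled vectors $v_1,\dots,v_n$ with a common target, let $B=(\langle v_i,v_j\rangle)_{i,j}$, $b=([v_i])_i$ and $c=(B+I/K)^{-1}b$. Define

$${\rm Fit}\{v_i\}=\sum_ic_iv_i,\qquad\text{with label }c^{\rm T}b.$$

**Lemma 1.** Suppose the labels are consistent and all inner products among $\zeta$ and the $v_i$ converge. Then $c$ converges, and the label of the fit is consistent with a nonnegative limit. For every fixed $c^\circ$,

$$\lim|\zeta-{\rm Fit}\{v_i\}|^2\le\lim\Big|\zeta-\sum_ic_i^\circ v_i\Big|^2+\frac{\|c^\circ\|^2}K. \tag{3}$$

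*Proof.* The limit of $c$ solves the normal equations for the right side of (3). Also $c^{\rm T}b=c^{\rm T}(B+I/K)c\ge0$. ∎

### 3.3 Orthogonal MLE and NLE

Each processor forms a list of labelled candidates from its labelled inputs.

| List | Candidate | Label | Range |
|---|---|---|---|
| $\Gamma^x$ | $A^{\rm T}(AA^{\rm T})^ks$ | $\delta\mu_{k+1}[s]/m$ | $0\le k\le K$ |
| $\Gamma^x$ | $((A^{\rm T}A)^k-\delta\mu_kI)u$ | $0$ | $1\le k\le K$ |
| $\Gamma^z$ | $((AA^{\rm T})^k-\mu_kI)s$ | $(\mu_{k+1}/m-\mu_k)[s]$ | $1\le k\le K$ |
| $\Gamma^z$ | $(AA^{\rm T})^kAu$ | $\mu_{k+1}[u]$ | $0\le k\le K$ |
| $\Phi$ | $[r]\,F_k(r,0)$ | $\langle F_k(r,0),r\rangle$ | $1\le k\le K$ |
| $\Psi$ | $[p]\,F_k(p,y)/m$ | $\langle F_k(p,y),p\rangle$ | $1\le k\le K$ |

In computations, $\delta$, $m$ and $\mu_k$ are replaced by their consistent estimates $M/N$, $m_N$ and $\langle\xi,(AA^{\rm T})^k\xi\rangle$, with an independent $\xi\sim\mathcal N(0,I_M)$.

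**Lemma 2.** If the inputs belong to an orthogonal program and have consistent labels, then each candidate extends the program and has a consistent label.

*Proof.* The candidates have the forms in Definition 1. For the first four rows, write $s=\alpha z+e$ and $z=Ax$, and apply Theorem 1(c). For the fifth row, Theorem 1(b) and Stein's lemma give

$$\langle F_k(r,0),\,r-ax\rangle\to0. \tag{4}$$

Since $[r]\to a$, the label is consistent. The last row is the same, with $[p]/m\to a$. ∎

## 4. Blind Generalized Memory AMP

### 4.1 Algorithm

> **Blind GMAMP.** The inputs are $A$, $y$, $K$ and starting labels $b\in\mathbb R^K$.
>
> Give $f_k(0,y)$ the label $b_k$. Set $s_1={\rm Fit}\{f_k(0,y):k\le K\}$, $r_1=A^{\rm T}s_1$ and $[r_1]=\delta[s_1]$. For $t=1,2,\dots$:
>
> **NLE.** Let $u_t$ be the fit of the list $\Phi$ for $r_t$. If $t\ge2$, let $s_t$ be the fit of the list $\Psi$ for $p_t$.
>
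> **Output.** Set $\hat x_t={\rm Fit}\{r_t,u_t\}$ and $\hat E_t=1-2[\hat x_t]+|\hat x_t|^2$.
>
> **MLE.** Let $r_{t+1}$ and $p_{t+1}$ be the fits of the lists $\Gamma^x$ and $\Gamma^z$, formed from all $u_j,s_j$ with $j\le t$.

The ideal starting labels are $\beta_k={\rm E}[f_k(0,Y)Z_0]$. We estimate $\beta\beta^{\rm T}$ by a symmetric matrix $C$. We then choose $b$ to minimize $\|bb^{\rm T}-C\|_{\rm F}$, which is a $K\times K$ eigenproblem.

With $D=AA^{\rm T}-m_NI$, the *spectral calibration* is

$$C_{jk}=m_N^2\,\frac{f_j(0,y)^{\rm T}D\,f_k(0,y)}{\|D\xi\|^2}. \tag{5}$$

### 4.2 Matching GVAMP

**Theorem 2.** Assume A1–A3 and $\Delta_N\to\infty$, and use (5). For every $t\ge1$ and $\eta>0$ there is $K_0$ such that, for each fixed $K\ge K_0$,

$$L(\hat x_t)\le E_t+\eta\quad\text{w.h.p.} \tag{6}$$

Moreover, $\hat E_t-L(\hat x_t)\to0$ for every fixed $K$ and $t$.

The proof is in Part II, Sections 3 and 4. The value of $K_0$ depends on the model, and no rate is claimed.

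The proof also shows that all labels are consistent, for one common choice of the sign of $x$. Hence the error covariance of $u_t$ and $u_{t'}$ is estimated consistently by $1-[u_t]-[u_{t'}]+\langle u_t,u_{t'}\rangle$. The same holds for $s_t$, with $m$ in place of $1$. No offline simulation is needed.

Whenever $E_t$ converges to the MMSE, blind GMAMP is therefore Bayes optimal up to sign. This convergence is the replica prediction for memoryless models with a unique fixed point [8, 9]. It is neither proved nor used here.

### 4.3 Sharpness of the Threshold

**Theorem 3.** Assume A1 and $\liminf\Delta_N<\infty$, and let $x\sim\mathcal N(0,I_N)$. For all $\sigma,\eta>0$ there are finitely many memoryless channels with the following properties.

(a) Each satisfies A2–A3 and has $E_t=1-\delta m/(m+\sigma^2)$ for $t\ge2$.

(b) For every sequence of blind estimators, with no limit on computation, one of these channels has

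$$\liminf_N\ {\rm P}\big(\langle\hat x,x\rangle^2>\eta\,|\hat x|^2|x|^2\big)\le\eta .$$

The proof is in Part II, Section 5. For a square orthogonal $A$ and small $\sigma$, the informed error is near $0$ while the blind error is at least nearly $1$.

**Corollary 1.** Under A1, a family of blind estimators indexed by $(t,K)$ with guarantee (6) for all models satisfying A2–A3 exists if and only if $\Delta_N\to\infty$.

*Proof.* Sufficiency is Theorem 2. For necessity, take $t=2$, $\eta<(1-E_2)/3$, and a $K$ that serves all the channels of Theorem 3. Since $L(\hat x)\ge|x|^2-\langle\hat x,x\rangle^2/|\hat x|^2$, inequality (6) contradicts Theorem 3(b). ∎

The condition holds whenever $\mu$ is not a point mass. This includes IID Gaussian matrices and the geometric spectra of [9] with condition number above one.

### 4.4 Below the Threshold

Call $X$ *Gaussian-free* if it is not equal in law to $X'+\sqrt c\,G$ for any $c>0$ and any process $X'$ independent of $G$. This holds if $X_0$ has an atom or is bounded. It therefore holds for Bernoulli–Gaussian signals and for finite constellations.

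Enumerate the finitely supported rational sequences as $\omega_1,\omega_2,\dots$, and fix an integer $n$. For a linear combination $\varphi$ of the vectors $f_k(0,y)$, put $r=A^{\rm T}\varphi$. Let $\hat\chi(\omega)$ be the sliding average of $e^{{\rm i}\omega\cdot r}$, and set

$$\Theta_n(c)=\Big(\hat\chi(\omega_j-\omega_l)\,e^{c\|\omega_j-\omega_l\|^2/2}\Big)_{j,l\le n}.$$

Let $\hat c$ be the largest $c\in\{0,1/n,\dots,n\}$ with $\Theta_n(c)+I/n\succeq0$. The value $c=0$ always qualifies. The *source calibration* is

$$\hat q(\varphi)=\frac{|r|^2-\hat c}{\delta^2},\qquad C_{jk}=\frac{\hat q(f_j+f_k)-\hat q(f_j-f_k)}4. \tag{7}$$

**Theorem 4.** Assume A1–A3, let $X$ be Gaussian-free, and use (7). Fix $t$ and $\eta>0$. For every sufficiently large $K$, and then every sufficiently large $n$, w.h.p.

$$L(\hat x_t)\le E_t+\eta,\qquad |\hat E_t-L(\hat x_t)|\le\eta .$$

For row-orthogonal matrices, adding a Gaussian component to a source creates an ambiguity, even with linear channels.

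**Proposition 1.** Assume A1 with $AA^{\rm T}=mI$. Let $x'$ come from a stationary ergodic unit-power source. Let $x=\sqrt{1-c}\,x'+\sqrt c\,g$, where $0<c<1$ and $g,w$ are independent standard Gaussian vectors. The models

$$y=Ax+\sigma w\qquad\text{and}\qquad y=\sqrt{1-c}\,Ax'+\sqrt{cm+\sigma^2}\,w$$

give $(A,y)$ the same law. However, their posterior means $\bar x$ and $\bar x'$ satisfy

$$\min_\pm|\bar x\pm\bar x'|^2\ge\frac{\delta m\,(1-\sqrt{1-c})^2}{m+\sigma^2}-o_{\rm P}(1).$$

Thus no blind estimator approximates both posterior means, even up to sign. Both results are proved in Part II, Section 6.

### 4.5 Complexity

Each iteration uses at most $4K+2$ products with $A$ or $A^{\rm T}$. The start needs $\|A\|_{\rm F}$ and $O(K^2)$ further products. The sizes of the inverted matrices do not depend on $N$. For fixed $K$, $t$ and $n$, the total time is $O(MN)$, the same order as for GAMP and GMAMP.

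# Part II. Supplementary information

## 1. Remarks on the Assumptions

**Examples satisfying A2.** The source condition follows from the ergodic theorem. The vector $z$ is spherically symmetric and $|z|^2\to m$. Any fixed number of its coordinates therefore converges in total variation to IID $\mathcal N(0,m)$ variables [24].

Consider a finite-memory channel with IID noise. A bounded local function of $(z,y)$ is then a bounded measurable local function of $(z,w)$. The pairs $(z_i,w_i)$ are exchangeable, and all but a fraction $O(1/M)$ of pairs of windows are disjoint. So the mean of the sliding average converges and its variance tends to zero.

**Recursion (2) is well defined.** Linear estimation gives $\mathsf m_X(\tau)\le\tau/(1+\tau)$, so $0<v_t^x\le1$.

The best estimate of $Z_0$ from $Z+\sqrt\theta G$ leaves a residual of variance $\kappa$, equal to $(\kappa/m)Z_0$ plus a multiple of $G_0$. By A3 this residual is correlated with ${\rm E}[Z_0\mid Y]$. Hence $\mathsf m_Z(\kappa)<\kappa$ and $0<v_t^z<\infty$.

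Both $\epsilon_t$ and $\delta\epsilon_t$ then lie in $(0,1)$. Jensen's inequality gives $\kappa_{t+1}\le mv_t^x\le m$.

## 2. Proof of Orthogonality and Asymptotic Gaussianity

We use three facts.

**(H)** Suppose finitely many products with a Haar matrix $O$ or its transpose have been revealed adaptively, giving pairs $(a_j,Oa_j)$. Conditionally, $O$ is uniform subject to these constraints [3, 4]. Assume the Gram matrix of the $a_j$ has a nonsingular limit. Let $a$ be determined by the history, with $|a|\to1$ and $\langle a,a_j\rangle\to0$.

Then $Oa\approx g$ for a standard Gaussian vector $g$ independent of the history. Indeed, the part of $a$ in the span of the $a_j$ is negligible. The remaining part is sent to a uniform direction in a subspace of bounded codimension. On an enlarged probability space, this direction is the normalized projection of a fresh Gaussian vector. The same holds for $O^{\rm T}$.

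**(L1)** Let $h,h'$ be independent standard Gaussian vectors and $B$ a deterministic matrix of bounded norm. By Chebyshev's inequality, $\langle h,Bh\rangle$ minus the normalized trace of $B$ tends to zero, and $\langle h,Bh'\rangle\to0$.

**(L2)** Append finitely many independent standard Gaussian vectors to $x$, or to $(z,y)$. Then sliding averages of the test functions in Theorem 1(b) converge to their expectations.

To see this, note that convergence of $|x|^2$ extends $x\Rightarrow X$ to functions of quadratic growth and forces $\max_ix_i^2=o(N)$. So the conditional mean given $x$ converges. Distant terms are conditionally independent, so the conditional variance is $O(N^{-2}\sum_i(1+x_i^4))\to0$. The argument for $(z,y)$ is identical.

**Proof of Theorem 1.** Start from a history containing $(x,w)$. Reveal $V^{\rm T}x\approx h_1$, and then $z=U\Sigma V^{\rm T}x$. The history now contains $y$.

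We reveal further products one at a time. Up to $\approx$, the pairs (vector, image under $V^{\rm T}$) will be $(o_j,h_j)$ and $(g_j,n_j)$, with $o_1=x$. The pairs for $U^{\rm T}$ will be $(z,\Sigma h_1)$, $(o_j',h_j')$ and $(g_j',n_j')$. We maintain five properties.

1. The vectors $h_j,g_j,h_j',g_j'$ are independent and standard Gaussian. Those other than $h_1$ are jointly independent of $(x,z,y)$.
2. Each $o_j$ is a fixed local function of $x$ and the $g$'s. Each $o_j'$ is a fixed local function of $z,y$ and the $g'$'s. These functions are sums of a bounded continuous function and a linear function not involving $y$.
3. Each $n_j$ and $n_j'$ is a fixed linear combination of the $h$'s and $h'$'s, multiplied by alternating products of $\Sigma$ and $\Sigma^{\rm T}$.
4. For each Haar matrix, the revealed vectors are asymptotically orthogonal and have positive limiting norms.
5. Every $u$, $s-\alpha z$, $r-ax$ and $p-az$ produced so far is $\approx$ a fixed linear combination of the $o_j$, $o_j'$, $g_j$ and $g_j'$, respectively.

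Every program step is Lipschitz on bounded sets in the norm $|\cdot|$, uniformly in $N$. We may therefore replace its coefficients by their limits and its inputs by the approximations in property 5.

*A new NLE output.* By (L2), the divergences $d_k$ converge. So $u$ is $\approx$ a function of the form in property 2, and its inner products with the $o_j$ and $g_j$ converge.

Suppose its input is $ax+\sum_jc_jg_j$. By Stein's lemma, $\langle f_k,g_j\rangle$ and $\langle d_kr,g_j\rangle$ both tend to $c_j\lim d_k$. Hence $\langle u,g_j\rangle\to0$.

Subtract from the approximation of $u$ its limiting projection on the $o_j$. If the remainder has vanishing norm, reveal nothing. Otherwise divide it by its limiting norm, call it the next $o_j$, and obtain the next $h_j$ from (H). The same argument applies to $s-\alpha z$, which is also asymptotically orthogonal to $z$.

*A new MLE output.* By property 5, $V^{\rm T}u_j$ is $\approx$ a combination of the $h$'s. Also $U^{\rm T}s_j$ is $\approx\alpha_j\Sigma h_1$ plus a combination of the $h'$'s.

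For $r$, put $a=\sum_j\alpha_j\int\lambda P_j\,d\nu$. Then $V^{\rm T}(r-ax)$ is $\approx$ a vector of the form in property 3. In it, every $h_j$ is multiplied by a polynomial in $\Sigma^{\rm T}\Sigma$ of $\nu$-mean zero. By (L1), it is asymptotically orthogonal to every $h_j$. Subtract its limiting projection on the $n_j$. If the remainder does not vanish, normalize it and apply (H) to obtain the next $g_j$.

For $p$, put $a=\lim\langle p,z\rangle/m$, which exists by (L1). Then $U^{\rm T}(p-az)$ is asymptotically orthogonal to $\Sigma h_1$. It is also asymptotically orthogonal to every $h_j'$, because $\int T_j\,d\mu=0$. Proceed as for $r$.

This completes the induction. Properties 4 and 5 give (a). Property 5 and (L2) give (b). Property 5 and (L1) give (c). ∎

## 3. Analysis with Exact Starting Labels

**Proposition 2.** Assume A1–A3 and run blind GMAMP with $b=\beta$. Then all labels are consistent. The quantities $|\hat x_t-x|^2$, $L(\hat x_t)$ and $\hat E_t$ converge to a common constant $e_{K,t}$, and $\limsup_Ke_{K,t}\le E_t$.

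For processes, write $F_k(R,Y)=f_k(R,Y)-{\rm E}[\partial f_k/\partial r_0]\,R_0$. We first show that the dictionary is rich enough.

**Lemma 3.** Let $(S,Y)$ be $(X,0)$ or $(Z,Y)$. Let $0<\theta<\infty$ and $e={\rm mmse}(S_0\mid S+\sqrt\theta G,Y)$, and put $\bar e=(1/e-1/\theta)^{-1}$. If $a>0$ and $\sigma^2\le a^2\theta$, then

$$\inf_c\ {\rm E}\Big(S_0-\sum_kc_kF_k(aS+\sigma G,Y)\Big)^2\le\bar e,$$

where $c$ ranges over finitely supported sequences. For fixed $c$, the expectation is continuous in $(a,\sigma)$.

*Proof.* We have $0<e<\theta$ by A3 and linear estimation. Continuity follows from dominated convergence.

Put $R=S+\sqrt\theta G$, $W=\sqrt\theta G_0$ and $\hat S={\rm E}[S_0\mid R,Y]$. Then ${\rm E}[\hat SW]={\rm E}[S_0R_0]-{\rm E}\hat S^2=e$. So $F^*=\bar e\,(\hat S/e-R_0/\theta)$ satisfies ${\rm E}[F^*W]=0$, and

$${\rm E}(S_0-F^*)^2=\bar e^{\,2}\,{\rm E}\Big(\frac{S_0-\hat S}e+\frac W\theta\Big)^2=\bar e^{\,2}\Big(\frac1e-\frac2\theta+\frac1\theta\Big)=\bar e.$$

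The map $Jf=f-\theta^{-1}{\rm E}[fW]R_0$ is continuous on $L^2$ and fixes $F^*$. By Stein's lemma it sends $f_k$ to $F_k$. The dictionary spans a dense subspace of the square-integrable functions of $(R,Y)$, by uniqueness of Fourier transforms and martingale convergence. Thus, for any $\eta>0$, some trigonometric polynomial $f$ has ${\rm E}(S_0-Jf)^2<\bar e+\eta$.

Now realize $R$ as $R'/a$ plus independent white Gaussian noise, where $R'$ has the form $aS+\sigma G$. Averaging over the extra noise turns $f$ into a trigonometric polynomial $\bar f(R',Y)$. It turns $Jf$ into $\bar f-{\rm E}[\partial\bar f/\partial r_0]R_0'$. By Jensen's inequality the error does not increase. Finally, move the frequencies of $\bar f$ to nearby rational ones. ∎

**Proof of Proposition 2.** By induction, using Theorem 1 and Lemmas 1 and 2, the messages $r_t,p_t,u_t,s_t$ form an orthogonal program and all labels are consistent. Since $\lim\langle\hat x_t,x\rangle\ge0$, the three quantities have a common limit.

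For a message $v$ with target $\zeta$, let ${\rm err}(v)=\limsup_K\lim_N|v-\zeta|^2$. By (3), we can bound this for a fit by exhibiting a competitor whose coefficients stay bounded as $K\to\infty$. Below, inner products stand for their limits in $N$.

We use an elementary fact. Let $\pi=|\zeta|^2$ and $a=\langle v,\zeta\rangle/\pi$. For $\theta<\infty$,

$$|v-\zeta|^2\le\frac{\pi\theta}{\pi+\theta}\quad\Longrightarrow\quad a\ge\frac\pi{2(\pi+\theta)}\ \text{ and }\ |v/a-\zeta|^2\le\theta. \tag{8}$$

The first bound follows from $|v-\zeta|^2\ge\pi-2a\pi$. For the second, put $\theta'=|v/a-\zeta|^2$. The best multiple of $v$ has error $\pi\theta'/(\pi+\theta')$, which is at most $|v-\zeta|^2$.

We prove two statements by induction:

- $({\rm I}_t)$, for $t\ge2$: ${\rm err}(r_t)\le\tau_t/(1+\tau_t)$ and ${\rm err}(p_t)\le\kappa_t$.
- $({\rm O}_t)$: ${\rm err}(u_t)\le v_t^x$, and ${\rm err}(s_j)\le mv_t^z/(m+v_t^z)$ for some $j\in\{1,t\}$.

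*Start.* Density of the dictionary gives ${\rm err}(s_1)\le\mathsf m_Z(m)=mv_1^z/(m+v_1^z)$. By (8), $[r_1]$ stays bounded away from zero as $K\to\infty$. The constant ${\rm E}X_0$ is therefore a bounded competitor for $u_1$. Its error is ${\rm Var}X_0=v_1^x$, which proves $({\rm O}_1)$.

*From $({\rm O}_t)$ to $({\rm I}_{t+1})$.* Write $u=u_t$ and $d=x-u$. By (8), a bounded multiple $s$ of $s_j$ has the form $z+e$, with $\langle e,z\rangle=0$ and $\limsup_K|e|^2\le v_t^z$.

Let $\rho=v_t^z/v_t^x$. Choose a polynomial $q$ uniformly close to $1/(\lambda+\rho)$ on an interval $[0,\Lambda]$ containing all the spectra. Put $\ell(\lambda)=\lambda q(\lambda)$ and $\epsilon=\int\ell\,d\mu$. With $\gamma=A^{\rm T}q(AA^{\rm T})(s-Au)$, define

$$r=u+\frac\gamma{\delta\epsilon},\qquad p=\frac{A(u+\gamma)-\epsilon s}{1-\epsilon}.$$

The polynomial acting on $u$ in $r$ is $1-\ell/(\delta\epsilon)$, which has $\nu$-mean zero. The polynomial acting on $s$ in $p$ is proportional to $\ell-\epsilon$, which has $\mu$-mean zero. So for large $K$, up to $\approx$, both vectors are bounded combinations of candidates.

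Theorem 1(c) gives $\langle r-x,x\rangle=0$ and

$$|r-x|^2=|d|^2\!\int\!\Big(1-\frac\ell{\delta\epsilon}\Big)^2d\nu+\frac{|e|^2}{(\delta\epsilon)^2}\int\!\lambda q^2\,d\nu,$$

$$|p-z|^2=\frac{|d|^2\int\lambda(1-\ell)^2d\mu+|e|^2\int(\ell-\epsilon)^2d\mu}{(1-\epsilon)^2}.$$

Both expressions increase with $|d|^2$ and $|e|^2$. Substitute the bounds $v_t^x$ and $v_t^z$, and let $q\to1/(\lambda+\rho)$. In this limit $\epsilon=\epsilon_t$, $\rho\lambda q^2=\ell(1-\ell)$ and $\lambda(1-\ell)^2=\rho\ell(1-\ell)$. The two expressions become

$$v_t^x\Big(\frac1{\delta\epsilon_t}-1\Big)=\tau_{t+1},\qquad \frac{v_t^z\epsilon_t}{1-\epsilon_t}=\kappa_{t+1}.$$

The competitors $r/(1+\tau_{t+1})$ and $p$ now give $({\rm I}_{t+1})$.

*From $({\rm I}_t)$ to $({\rm O}_t)$.* Take a subsequence of $K$ that realizes ${\rm err}(u_t)$ and along which the bounded parameters $(a,\sigma)$ of $r_t$ converge. By (8), their limits satisfy $a>0$ and $\sigma^2\le a^2\tau_t$. Lemma 3 supplies a fixed combination of the $F_k$ whose error is at most $v_t^x+\eta$ for any chosen $\eta>0$. Dividing its coefficients by the limiting label of $r_t$ keeps them bounded. Hence ${\rm err}(u_t)\le v_t^x$.

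If $\kappa_t<m$, argue in the same way for $p_t$, with $1/\theta=1/\kappa_t-1/m$. This gives

$${\rm err}(s_t)\le\Big(\frac1{\mathsf m_Z(\kappa_t)}-\frac1\theta\Big)^{-1}=\frac{mv_t^z}{m+v_t^z}.$$

If $\kappa_t=m$, then $v_t^z=v_1^z$, and $j=1$ serves.

*Output.* For $t=1$, the competitor $u_1$ gives the bound $v_1^x=E_1$. For $t\ge2$, Theorem 1(b) and (4) show that $r_t/a-x$ is orthogonal to $u_t-x$. The competitor $(\tau_tu_t+v_t^xr_t/a)/(\tau_t+v_t^x)$ therefore gives

$$\limsup_Ke_{K,t}\le\frac{\tau_tv_t^x}{\tau_t+v_t^x}=E_t.\qquad∎$$

## 4. Proof of Theorem 2

### 4.1 Stability in the Starting Labels

**Lemma 4.** Fix $K$ and $t$. For every $\eta>0$ there is $\eta'>0$ with the following property. If $\|C-\beta\beta^{\rm T}\|_{\rm F}\le\eta'$ w.h.p., then $L(\hat x_t)$ and $\hat E_t$ are w.h.p. within $\eta$ of $e_{K,t}$.

*Proof.* The choice of $b$ gives $\|bb^{\rm T}-\beta\beta^{\rm T}\|_{\rm F}\le2\eta'$. Hence

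$$\min_\pm\|b\pm\beta\|^2\le\|b-\beta\|\,\|b+\beta\|\le\sqrt2\,\|bb^{\rm T}-\beta\beta^{\rm T}\|_{\rm F}\le3\eta'.$$

W.h.p. the moment estimates are bounded. On this event every step of the algorithm is Lipschitz on bounded sets, uniformly in $N$. For Fit this uses $B+I/K\succeq I/K$. So all vectors and labels are within $O(\sqrt{\eta'})$ of those in the run started from $\beta$, or of those in the run started from $-\beta$.

Proposition 2 covers the first run. The second run is exactly calibrated for the signal $-x$ and the channel $Q(-\,\cdot\,,w)$. That model produces the same data and has the same MMSE functions, so Proposition 2 covers it too.

The two runs could have different limits, because the first $K$ dictionary functions need not be closed under sign changes. Accordingly, $e_{K,t}$ in this lemma denotes the limit of whichever run is nearer to the actual one. Both limits have $\limsup_K$ at most $E_t$, and in each run the loss and its estimate share the same limit. These are the only properties used below. ∎

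### 4.2 Spectral Calibration

By Proposition 2 and Lemma 4, it remains to prove that (5) converges to $\beta\beta^{\rm T}$. Theorem 1 is too coarse for this, since $\Delta_N^2$ may be far smaller than $N$. We compute directly.

If $v$ is uniform on the unit sphere of an $n$-dimensional space and $B$ is symmetric, then

$${\rm E}\,v^{\rm T}Bv=\frac{{\rm tr}B}n,\qquad {\rm Var}(v^{\rm T}Bv)\le\frac{2\|B\|_{\rm F}^2}{n^2}. \tag{9}$$

Let $\varphi=\sum_kc_kf_k(0,y)$ with $c$ fixed. Write $\varphi=a_Nz+\varphi_\perp$ with $\varphi_\perp\perp z$. By A2, $a_N\to c^{\rm T}\beta/m$. Put $\tilde D=\Sigma\Sigma^{\rm T}-m_NI$ and $\tilde z=\Sigma V^{\rm T}x$.

*Signal term.* Since ${\rm tr}\tilde D=0$, we have ${\rm tr}(\Sigma^{\rm T}\tilde D\Sigma)={\rm tr}\tilde D^2=\Delta_N^2$. Also $\|\Sigma^{\rm T}\tilde D\Sigma\|_{\rm F}=O(\Delta_N)$. Applying (9) to $V^{\rm T}x$ gives

$$z^{\rm T}Dz=|x|^2\Delta_N^2+O_{\rm P}(\Delta_N).$$

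*Noise term.* Condition on $(x,w,V,z)$. Then $\varphi$ is fixed, and $U^{\rm T}\varphi_\perp$ is uniform on a sphere of radius $O(\sqrt M)$ in $\tilde z^\perp$. The compression of $\tilde D$ to $\tilde z^\perp$ has trace $-\tilde z^{\rm T}\tilde D\tilde z/\|\tilde z\|^2=O(1)$ and Frobenius norm at most $\Delta_N$. By (9), $\varphi_\perp^{\rm T}D\varphi_\perp=O_{\rm P}(\Delta_N)$.

*Cross term.* Under the same conditioning, $z^{\rm T}D\varphi_\perp$ has mean zero and variance $O(\|\tilde D\tilde z\|^2)$. Moreover ${\rm E}[\|\tilde D\tilde z\|^2\mid x]=|x|^2\|\tilde D\Sigma\|_{\rm F}^2$. So this term is also $O_{\rm P}(\Delta_N)$.

Adding the terms and using $\Delta_N\to\infty$,

$$\frac{\varphi^{\rm T}D\varphi}{\Delta_N^2}=a_N^2|x|^2+O_{\rm P}(1/\Delta_N)\to\frac{(c^{\rm T}\beta)^2}{m^2}.$$

Finally, $\|D\xi\|^2$ has mean $\Delta_N^2$ and variance $2\|D^2\|_{\rm F}^2=O(\Delta_N^2)$, so $\|D\xi\|^2/\Delta_N^2\to1$. Thus $c^{\rm T}Cc\to(c^{\rm T}\beta)^2$ for every $c$, and polarization gives $C\to\beta\beta^{\rm T}$. ∎

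## 5. Proof of Theorem 3

Restrict to a subsequence on which $\Delta_N\le\Delta$. This forces $\mu$ to be the point mass at $m$.

**The channels.** Let $S\sim\mathcal N(0,m+\sigma^2)$. Let $H$ be the distribution function of $|S|$ under the probability weight $S^2/(m+\sigma^2)$. For $j=1,\dots,J$, define

$$h_j(v)=(-1)^{\lfloor2^jH(|v|)\rfloor}\,v.$$

Each $h_j$ is an involution that preserves every symmetric law. Under the weighted law, $H(|S|)$ is uniform. Orthogonality of the Rademacher functions therefore gives

$${\rm E}[h_j(S)h_l(S)]=(m+\sigma^2)\,\mathbf 1\{j=l\}. \tag{10}$$

Channel $j$ is $y_i=h_j(z_i+\sigma w_i)$, with IID standard Gaussian $w_i$. An informed receiver undoes $h_j$. So $v_t^x=1$ and $v_t^z=\sigma^2$ in (2), which proves (a).

**The channels are hard to distinguish.** Let ${\rm P}_j$ be the law of the data and the estimator's randomness under channel $j$. Under ${\rm P}_0$, instead take $y\sim\mathcal N(0,(m_N+\sigma^2)I)$ independently of $A$.

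Under ${\rm P}_j$ and given $A$, we have $h_j(y)\sim\mathcal N(0,AA^{\rm T}+\sigma^2I)$. Let $\lambda_i$ be the eigenvalues of $AA^{\rm T}$ and $d_i=(\lambda_i-m_N)/(m_N+\sigma^2)$. Since $h_j$ is a bijection preserving ${\rm P}_0$,

$${\rm KL}({\rm P}_j\|{\rm P}_0)=\frac12\sum_i\big(d_i-\log(1+d_i)\big)\le\frac12\sum_i\frac{d_i^2}{1+d_i}\le\frac{\Delta^2}{2\sigma^4}. \tag{11}$$

**One estimate can serve only a few channels.** Put $e=\hat x/|\hat x|$, with $e=0$ if $\hat x=0$. Put $W=A^{\rm T}(AA^{\rm T}+\sigma^2I)^{-1}$.

Under channel $j$, the posterior of $x$ is Gaussian with mean $Wh_j(y)$ and covariance at most $I$. Hence

$$\langle e,x\rangle=\langle e,Wh_j(y)\rangle+O_{\rm P}(N^{-1/2}).$$

It therefore suffices to bound the probabilities of the events $\mathcal B_j=\{\langle e,Wh_j(y)\rangle^2>\eta/2\}$.

Under ${\rm P}_0$, the Gram matrix of the vectors $h_j(y)$ tends to $(m+\sigma^2)I$, by (10) and the law of large numbers. Also $\|W\|\le1/(2\sigma)$. Thus, w.h.p. under ${\rm P}_0$,

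$$\sum_j\langle e,Wh_j(y)\rangle^2\le C_0:=\delta(m+\sigma^2)/\sigma^2.$$

At most $2C_0/\eta$ of the events can then occur. So $J^{-1}\sum_j{\rm P}_0(\mathcal B_j)\le3C_0/(\eta J)$ for large $N$.

**Conclusion.** Data processing gives ${\rm P}(\mathcal B)\le({\rm KL}({\rm P}\|{\rm P}')+\log2)/\log(1/{\rm P}'(\mathcal B))$. Apply it to the joint law of a uniform index $j$ and the data. By (11), for large $J$ and then large $N$,

$$\frac1J\sum_j{\rm P}_j(\mathcal B_j)\le\frac{\Delta^2/(2\sigma^4)+\log2}{\log(\eta J/(3C_0))}.$$

Choose $J$, independently of the estimator, so that the right side is at most $\eta$. Some fixed $j$ then has ${\rm P}_j(\mathcal B_j)\le\eta$ for infinitely many $N$. This proves (b). ∎

## 6. Proofs for Section 4.4

### 6.1 Proof of Theorem 4

Let $\varphi=\sum_k\gamma_kf_k(0,y)$ and $r=A^{\rm T}\varphi$. By Theorem 1, $r\Rightarrow aX+\sigma G$ with $a=\delta\gamma^{\rm T}\beta$, and $|r|^2\to a^2+\sigma^2$. So $\hat\chi(\omega)\to\chi_X(a\omega)e^{-\sigma^2\|\omega\|^2/2}$, where $\chi_X$ is the characteristic functional of $X$.

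We claim that, for every $\eta_1>0$ and all large $n$, w.h.p. $|\hat c-\sigma^2|\le\eta_1$.

*Lower bound.* For $c\le\sigma^2$, the limit of $\Theta_n(c)$ is built from the characteristic functional of $aX+\sqrt{\sigma^2-c}\,G$. It is therefore positive semidefinite. Hence $\hat c\ge\sigma^2-1/n$ w.h.p. once $n\ge\sigma^2$.

*Upper bound.* Put $c_0=\sigma^2+\eta_1$. Suppose the limit of $\Theta_n(c_0)$ were positive semidefinite for every $n$. By continuity and the theorems of Bochner and Kolmogorov, $\chi_X(a\omega)e^{\eta_1\|\omega\|^2/2}$ would be the characteristic functional of a process. If $a\ne0$, this gives $X$ a white Gaussian component. If $a=0$, the functional exceeds one. Both are impossible.

So, for some $n_0$, the limit of $\Theta_{n_0}(c_0)$ has an eigenvalue $-\lambda_*<0$. For $n\ge n_0$ with $1/n<\lambda_*$, the test then fails at $c_0$ w.h.p.

If the test passed at some $c>c_0$, it would also pass at $c_0$. Indeed, take the entrywise product with $(e^{-(c-c_0)\|\omega_j-\omega_l\|^2/2})_{j,l}$, which is positive semidefinite with unit diagonal. Thus $\hat c<c_0$ w.h.p., and the claim follows.

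Consequently $\hat q(\varphi)$ is within $\eta_1/\delta^2+o_{\rm P}(1)$ of $(\gamma^{\rm T}\beta)^2$. Apply this to the finitely many combinations $f_j\pm f_k$. For every $\eta'>0$ and all large $n$, we obtain $\|C-\beta\beta^{\rm T}\|_{\rm F}\le\eta'$ w.h.p. Proposition 2 and Lemma 4 complete the proof. ∎

### 6.2 Proof of Proposition 1

Since $AA^{\rm T}=mI$, the vector $\sqrt c\,Ag+\sigma w$ is $\mathcal N(0,(cm+\sigma^2)I)$ and independent of $(A,x')$. The two data laws therefore agree, and we may realize both models with the same $y$.

The ergodic theorem gives $|x'|^2\to1$ in $L^1$. It follows that $\langle x,A^{\rm T}y\rangle\to\delta m$ and $\langle x',A^{\rm T}y\rangle\to\delta m\sqrt{1-c}$ in $L^1$. Conditioning on $(A,y)$ gives

$$\langle\bar x\pm\bar x',A^{\rm T}y\rangle\to\delta m\,(1\pm\sqrt{1-c}).$$

Finally $|A^{\rm T}y|^2\to\delta m(m+\sigma^2)$, and the Cauchy–Schwarz inequality gives the stated bound. ∎

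## References

1. D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
2. J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
3. S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
4. K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Trans. Inf. Theory*, 2020.
5. L. Liu, S. Huang, B. Kurkoski. Memory AMP. *IEEE Trans. Inf. Theory*, 2022.
6. S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
7. P. Schniter, S. Rangan, A. Fletcher. Vector approximate message passing for the generalized linear model. *Asilomar*, 2016.
8. P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, A. Fletcher. Inference with deep generative priors in high dimensions. *IEEE JSAIT*, 2020.
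9. F. Tian, L. Liu, X. Chen. Generalized memory approximate message passing. arXiv:2110.06069.
10. Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
11. U. Kamilov, S. Rangan, A. Fletcher, M. Unser. Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inf. Theory*, 2014.
12. A. Fletcher, M. Sahraee-Ardakan, S. Rangan, P. Schniter. Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems. *NeurIPS*, 2017.
13. C. Metzler, P. Schniter, R. Baraniuk. An expectation-maximization approach to tuning generalized vector approximate message passing. arXiv:1806.10079.
14. Y. Ma, J. Zhu, D. Baron. Approximate message passing algorithm with universal denoising and Gaussian mixture learning. *IEEE Trans. Signal Process.*, 2016.
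15. X. Zhong, C. Su, Z. Fan. Empirical Bayes PCA in high dimensions. arXiv:2012.11676.
16. P. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
17. K. Sawaya, Y. Uematsu, M. Imaizumi. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
18. T. Wadayama, T. Takahashi. Score-based VAMP with Fisher-information-based Onsager correction. arXiv:2601.07095.
19. T. Furudoi, T. Takahashi, H. Ochiai. State-evolution-based score matching for generalized approximate message passing. arXiv:2606.29224.
20. J. Tachella, M. Davies, L. Jacques. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.
21. L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
22. L. Janson, R. Barber, E. Candès. EigenPrism: inference for high dimensional signal-to-noise ratios. *JRSS B*, 2017.
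23. B. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
24. P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 1987.
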